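\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title[Weibull tempering as a worst case]{Weibull tempering as a worst case: upper confidence bounds for extreme quantiles of tempered Pareto-type tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heavy tails often bend downwards at the largest observations. The Value-at-Risk beyond the data then depends on whether the bend is modelled by Weibull tempering, by truncation, or not at all. We show that an upper confidence bound does not require this choice. We consider Pareto-type tails with a given bound on the local variation of the slowly varying factor, tempered by any law whose cumulative hazard has a log-convex second derivative on the logarithmic scale. This nonparametric class contains all three models, and Weibull tempering is its worst case for extrapolation. We construct one threshold-free upper bound that is valid on the whole class, for every sample size $n$ and simultaneously for all levels.

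For exceedance probabilities $p\le 1/n$, a smooth slowly varying factor and a large enough effective sample, the bound has an excess of optimal order whenever that order is small. This holds for untempered tails, for truncation within the range of the data, and for Weibull tempering of any strength with shape $\tau$ different from half the Pareto index $\alpha$. At $\tau=\alpha/2$ it holds up to a logarithmic factor. In the untempered and Weibull cases the lower bounds apply even if the type of model is known. The rates yield exact ranges of extrapolation, with a phase transition at $\tau=\alpha/2$.
\end{abstract}

\maketitle

\section{Introduction}

Large insurance losses are commonly described by a Pareto-type law
\begin{equation}\label{Pa}
\Prob(Y>x)=x^{-\alpha}\ell(x),
\end{equation}
with $\alpha>0$ and $\ell$ slowly varying. On a log-log plot, however, the very largest claims frequently fall short of the straight line. Two models compete to describe this. One is truncation, $X=_d Y\,|\,Y<T$, studied by Aban et al.\ \cite{aban} and Beirlant et al.\ \cite{bfg}. The other is tempering, $X=\min(Y,W)$ with an independent light-tailed $W$. For a strict Pareto variable $Y$, Meerschaert et al.\ \cite{mrs} took $W$ exponential and Raschke \cite{raschke} took it Weibull. Albrecher, Araujo-Acuna and Beirlant \cite{aab} then introduced the model
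\begin{equation}\label{WP}
\Prob(X>x)=x^{-\alpha}\ell(x)e^{-(\beta x)^\tau}.
\end{equation}

The aim in \cite{aab} is to avoid overestimating the Value-at-Risk ($VaR$) at exceedance probabilities $p\le 1/n$. That paper gives the asymptotic normality of the pseudo maximum likelihood estimator under rough tempering, where $\beta t$ has a positive limit along the thresholds $t$. It studies the resulting $VaR$ estimator by simulation. For truncated tails, the asymptotic distribution of a quantile estimator is derived in \cite{bfg}. Each approach assumes its own form of the bend. The case studies in \cite{aab} show that the fits can differ markedly, and that the choice between them is delicate.

Two questions therefore arise. Can an insurer safely take credit for the bend without knowing its form? If so, how accurately, and how far beyond the data? We answer them for Pareto-type tails with a given modulus for $\ell$ and a tempering whose local Weibull shape does not decrease. This class contains \eqref{Pa}, \eqref{WP}, the truncated Pareto law, capped losses, and any combination of independent Weibull causes.

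\begin{itemize}
\item[1.] Weibull tempering is the worst case in this class. For constant $\ell$, a Pareto--Weibull curve through four points of the survival function dominates it from the last point on (Theorem \ref{thm1}).
\item[2.] A single upper confidence bound for the $VaR$ is valid on the whole class, in finite samples and for all $p$ at once. For $p\le1/n$ and a large enough effective sample, we bound its excess under \eqref{Pa}, under \eqref{WP} with any $\beta$, and under truncation within the data range (Theorem \ref{thm2}).
\item[3.] For smooth $\ell$, these bounds on the excess have the optimal order whenever they are small, except for a possible logarithmic factor at $\tau=\alpha/2$ (Theorem \ref{thm3}). Under \eqref{Pa} and \eqref{WP}, it does not help to know the type of model.
\end{itemize}

Under a power-type second order condition, the range of reachable levels is not monotone in $\beta$. Tempering with a polynomially growing signal-to-noise ratio $S$ permits extrapolation as long as $\log\log(1/p)=o(S)$. Tempering at the edge of visibility permits none if $\tau>\alpha/2$, and a polynomial amount if $\tau<\alpha/2$ (Corollary \ref{cor}).

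Several ideas come from earlier work. Hanson and Koopmans \cite{hk} obtained tolerance limits beyond the sample by extrapolating a convex cumulative hazard linearly. Lam and Mottet \cite{lm} and Bai et al.\ \cite{blz} developed worst-case tail bounds under monotonicity or convexity of the density. Such bounds remain conservative in general; see \cite[Sec.~3]{blz} and Section \ref{sec4} below. Optimizing over a confidence band under a shape constraint goes back at least to Hengartner and Stark \cite{hs}. Judging the result at each individual distribution follows Cai et al.\ \cite{clx}. The zero counting behind Theorem \ref{thm1} is standard for Chebyshev systems \cite{ks}. For untempered tails, lower bounds by perturbation above a threshold are due to Hall and Welsh \cite{hw} and Drees \cite{drees}, and honest confidence sets for the tail index are given in \cite{ck,zhou}. We know of no earlier confidence bounds or lower bounds for extreme quantiles under unknown tempering.

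Section \ref{sec2} contains the model, the bound and the main theorems. Section \ref{sec3} derives the extrapolation ranges, Section \ref{sec4} comments on insurance applications, and Section \ref{sec5} concludes. The proofs are in the Appendix.

\section{Tempered Pareto-type modelling and $VaR$ bounds}\label{sec2}

Let $X_1,\dots,X_n$ be independent with distribution $F$ on $(0,\infty)$. We mostly work with $y=\log x$. For a distribution $G$ with survival function $\oG$, put
\[
H_G(y)=-\log\oG(e^y),\qquad N_G(y)=n\oG(e^y),\qquad Q_G(1-p)=\inf\{x:\oG(x)\le p\},
\]
and let $N_n(y)=\#\{j:X_j>e^y\}$. We write $\nabla_h^2f(y)=f(y)-2f(y-h)+f(y-2h)$.

Fix a continuous non-increasing modulus $A:\R\to(0,\infty)$ with $A(y-1)\le KA(y)$ for all $y$ and some $K\ge1$. The model is the class $\cT(A)$ of all distributions on $(0,\infty)$ with
\begin{equation}\label{model}
\oG(x)=x^{-\alpha}\ell(x)\,\Prob(W>x),\qquad \alpha>0,
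\end{equation}
under the following two conditions.
\begin{itemize}
\item[(L)] The function $\ell$ is positive and continuous, and $|\log\ell(e^{y+r})-\log\ell(e^y)|\le A(y)$ for $y\in\R$ and $0\le r\le1$.
\item[(W)] The function $w(y)=-\log\Prob(W>e^y)$ is twice differentiable on an interval $(-\infty,y_W)$ with $y_W\le\infty$, and infinite from $y_W$ on. On that interval $w''$ is either identically zero, or positive and log-convex.
\end{itemize}
Only the product \eqref{model} is required to be monotone. The usual second order condition corresponds to $A(y)=De^{\rho y}$ with $\rho<0$. The derivative of $\log w''$ is a local Weibull shape, and (W) says that it does not decrease. Condition (W) covers:
\begin{itemize}
\item[a)] \textbf{no tempering or a cap:} $W=\infty$ or $W$ constant;
\item[b)] \textbf{Weibull tempering:} $w(y)=(\beta e^y)^\tau$, which gives \eqref{WP};
\item[c)] \textbf{several causes:} minima of independent variables satisfying (W), since sums of log-convex functions are log-convex;
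\item[d)] \textbf{truncation:} $w(y)=-\log(1-(e^y/T)^\alpha)=\sum_{i\ge1}i^{-1}(e^y/T)^{i\alpha}$, which gives
\begin{equation}\label{trunc}
\oG(x)=x^{-\alpha}\ell(x)\big(1-(x/T)^\alpha\big)_+ .
\end{equation}
\end{itemize}
The law of $Y\,|\,Y<T$ for a strict Pareto variable $Y$ has the form \eqref{trunc}. Thus truncation is itself tempering, by Weibull causes with shapes $\alpha,2\alpha,3\alpha,\dots$

\begin{theorem}\label{thm1}
Let $W$ satisfy {\rm(W)}. Suppose that
\[
a\,x^{-\alpha}\,\Prob(W>x)=a'x^{-\alpha'}e^{-(\beta x)^\tau}
\]
at four points $0<x_1<x_2<x_3<x_4$, where $a,a',\beta,\tau>0$ and $\alpha,\alpha'\in\R$. Then the left-hand side is at most the right-hand side for all $x\ge x_4$.
\end{theorem}

So Weibull extrapolation errs on the safe side even when the tempering is not of Weibull form. To turn this into a confidence bound, we must allow for sampling error and for $\ell$. For $a\ge1$ let
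\[
Z_a(G)=\sqrt a\,\sup_{y\in\R}\left|\sqrt{\frac{N_n(y)\vee a}{N_G(y)\vee a}}-1\right| .
\]
This measures the fit of $G$ on the log-log plot, ignoring roughly the $a$ largest observations. Each candidate $G$ is tested on a geometric grid of values $a$, and more strictly at two values of its own:
\begin{align*}
k(G)&=1\vee A(y_0(G))^{-2},& y_0(G)&=\inf\{y:N_G(y)\le A(y)^{-2}\},\\
m(G)&=1\vee N_G(y_1(G)),& y_1(G)&=\inf\{y\ge y_0(G):\nabla_1^2H_G(y)\ge1\}.
\end{align*}
Values at $\pm\infty$ are limits, and $\nabla_1^2H_G(y)=\infty$ if $H_G(y)=\infty$. At $y_0(G)$ bias and sampling error balance, while $y_1(G)$ locates the bend.

Fix $0<\varepsilon<1/3$, and put $\kappa^2=\log(6/\varepsilon)$ and $\kappa_i^2=\log(6(i+1)(i+2)/\varepsilon)$. Define
\[
\cC_n=\big\{G\in\cT(A):\ Z_{k(G)}(G)\le\kappa,\ Z_{m(G)}(G)\le\kappa,\ Z_{e^i}(G)\le\kappa_i\text{ for }i=0,1,\dots\big\}
\]
and
\begin{equation}\label{bound}
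\oQ_p=\sup\{Q_G(1-p):G\in\cC_n\},
\end{equation}
with $\sup\emptyset=0$. The only inputs are $A$ and $\varepsilon$.

Next we define the rates. Let $F$ be of the form \eqref{WP} with $\beta\ge0$, and write $k=k(F)$, $t=e^{y_0(F)}$ and $q=Q_F(1-p)$. Set
\[
x_*=\begin{cases}\max(t,1/\beta)&\text{if }\beta>0\text{ and }\tau\ge\alpha/2,\\ t&\text{otherwise,}\end{cases}
\qquad S=(\beta x_*)^\tau\sqrt{n\oF(x_*)}.
\]
Here $S$ is the signal-to-noise ratio of the tempering at the point $x_*$ where it is best seen. Put
\begin{equation}\label{rate}
\cE_p=\frac1{1+(\beta q)^\tau}\left[\frac{1+\log(q/t)}{\sqrt k}+(\beta q)^\tau\min\left\{1,\frac{1+|\log(q/x_*)|}{S}\right\}\right],
\end{equation}
where the second term is zero if $\beta=0$. For $F$ of the form \eqref{trunc}, put
\[
m_T=nT^{-\alpha}\ell(T),\qquad \cE_p^T=\frac{1+\log\log(e/(np))}{m_T}.
\]

\begin{theorem}\label{thm2}
Let $n\ge1$ and $F\in\cT(A)$. The event $\{F\in\cC_n\}$ has probability at least $1-\varepsilon$, and on this event the following hold.
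\begin{itemize}
\item[(a)] $Q_F(1-p)\le\oQ_p$ for all $p\in(0,1)$.
\item[(b)] If $F$ has the form \eqref{WP} with $\beta\ge0$, and $k\ge C$, then
\[
\log\frac{\oQ_p}{Q_F(1-p)}\le C\,\cE_p\qquad\text{for all $p\le1/n$ with }\cE_p\le1/C.
\]
\item[(c)] If $F$ has the form \eqref{trunc} with $m_T\ge C$ and $A(\log T)\le1/C$, then
\[
\log\frac{\oQ_p}{Q_F(1-p)}\le C\,\cE_p^T\qquad\text{for all }p\le1/n.
\]
\end{itemize}
The constant $C$ depends only on $\alpha$, $K$, $\varepsilon$ and, in {\rm(b)}, $\tau$.
\end{theorem}

The lower bounds hold at every $F$ in these families whose factor $\ell$ is smooth in the following sense.
\begin{itemize}
\item[(R)] The function $\log\ell(e^y)$ is locally absolutely continuous, and $\eta(y)=-\frac{d}{dy}\log\ell(e^y)$ satisfies $|\eta|\le A/2$.
\end{itemize}
The strict Pareto, Burr and Fr\'echet laws satisfy (R) with $A(y)=De^{\rho y}$ for suitable $D$ and $\rho<0$.

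\begin{theorem}\label{thm3}
There are $C,c>0$, with the same dependence as in Theorem \ref{thm2}, such that the following holds. Let $F\in\cT(A)$ satisfy {\rm(R)}, let $p\le1/n$, and assume one of these two cases.
\begin{itemize}
\item[(i)] $F$ has the form \eqref{WP} with $\beta\ge0$, and $k\ge C$. Put $e_p=\min(1,\lambda\cE_p)$, where $\lambda=(\log k)^{-3/2}$ if $\tau=\alpha/2$ and $0<\beta t<1$, and $\lambda=1$ otherwise.
\item[(ii)] $F$ has the form \eqref{trunc} with $m_T\ge C$ and $A(\log T)\le1/C$. Put $e_p=\cE_p^T$.
\end{itemize}
Then there is $G\in\cT(A)$ such that the laws of the sample under $F$ and $G$ are within total variation distance $\varepsilon$, and
\[
Q_G(1-p)\ge Q_F(1-p)\exp(c\,e_p).
\]
In case {\rm(i)}, $G$ also has the form \eqref{WP}, and it is untempered if $F$ is.
\end{theorem}

Consequently, any upper bound with confidence level $1-\varepsilon$ under $G$ is at least $Q_F(1-p)\exp(ce_p)$ with probability at least $1-2\varepsilon$ under $F$. Likewise, any estimator of the log-quantile errs by at least $ce_p/2$, with probability at least $(1-\varepsilon)/2$, under $F$ or under $G$. In case (i) this applies to procedures designed for model \eqref{WP} alone. When $\lambda=1$, giving up the Weibull assumption therefore costs at most a constant factor.

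\section{Extrapolation ranges}\label{sec3}

For $\beta=0$, \eqref{rate} has the order $\log(k/(np))/\sqrt k$, the familiar rate of the Weissman estimator \cite{weissman}. For $\tau>\alpha/2$, $t\le1/\beta$ and $m=n\oF(1/\beta)\ge1$, it has the order
\[
\min\Big\{1,\ \frac{1+\log\log(em/(np))}{\sqrt m}\Big\}.
\]
The effective sample is then the number of claims beyond the bend, and the modulus $A$ drops out.

To see all regimes, fix a Pareto-type law \eqref{Pa} satisfying (R) with $A(y)=De^{\rho y}$, $\rho<0$. Temper it with $\tau\ne\alpha/2$ and $\beta=n^{-b}$, $b\ge0$. Put
\[
b_0=\frac1{\alpha+2|\rho|},\qquad
b^*=\begin{cases}1/\alpha&\text{if }\tau>\alpha/2,\\(1+|\rho|/\tau)\,b_0&\text{if }\tau<\alpha/2.\end{cases}
\]
As $n\to\infty$,
\begin{equation}\label{Stable}
S\asymp\begin{cases}
n^{|\rho|b}(\log n)^{1+|\rho|/\tau}&\text{if }b<b_0,\\
n^{\alpha(b^*-b)/2}&\text{if }b\ge b_0,\ \tau>\alpha/2,\\
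n^{\tau(b^*-b)}&\text{if }b\ge b_0,\ \tau<\alpha/2.
\end{cases}
\end{equation}

Call a sequence $p_n\le1/n$ \emph{reachable} if $\cE_{p_n}\to0$. In that case $\oQ_{p_n}/Q_F(1-p_n)\to1$ uniformly on the coverage event. Otherwise, by Theorem \ref{thm3}, no bound that is valid over model \eqref{WP} can achieve this on events of probability $1-\varepsilon$.

\begin{corollary}\label{cor}
In this setting, $p_n\le1/n$ is reachable
\begin{itemize}
\item[(a)] for $b<b^*$, if and only if $\log\log(1/p_n)=o(S)$;
\item[(b)] for $b\ge b^*$, if and only if $n^{\alpha b}p_n\to\infty$;
\item[(c)] for $\beta=0$, if and only if $\log(1/p_n)=o(n^{|\rho|b_0})$.
\end{itemize}
If instead $\beta>0$ is fixed, $\tau>0$ is arbitrary, and {\rm(R)} holds with $A(y)=\max(a,De^{-y})$ for a small enough constant $a>0$, then $p_n\le 1/n$ is reachable if and only if $\log\log(1/p_n)=o(\log n)$.
\end{corollary}

The hardest case is $b=b^*$. If $\tau>\alpha/2$, no level $p\le1/n$ is reachable there. If $\tau<\alpha/2$, then $\alpha b^*>1$, and all levels $p\gg n^{-\alpha b^*}$ are. For exponential tempering, the condition $\tau<\alpha/2$ means that $\alpha>2$.

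The assumptions of the limit theorem in \cite{aab} force $\beta\asymp n^{-b_0}$, a single point of this diagram. For $b_0<b<b^*$ we have $\beta t\to0$. This is light tempering in the terminology of \cite{aab}, where it is regarded as practically indistinguishable from none. Yet the bound follows it out to doubly exponentially small levels. For $\tau<\alpha/2$ and $1/\alpha<b<b^*$ it does so although the bend at $1/\beta$ lies beyond the largest observation.

The sufficiency in the last statement of the corollary uses only (L) and slow variation of $\ell$. Every continuous Pareto-type law satisfies (L) with that modulus for some $D$. Under fixed tempering, far extrapolation therefore needs no rate for the slow variation.

\section{Remarks on insurance applications}\label{sec4}

Since Theorem \ref{thm2}(a) is simultaneous in $p$, integration gives valid upper bounds for the Tail-$VaR$ and for excess-of-loss premiums. For data such as the Secura Re claims in \cite{aab}, validity does not depend on choosing between tempering and truncation.

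\subsection*{An explicit bound}
The supremum \eqref{bound} is over an infinite-dimensional set, but a closed formula is available. The tests $Z_{e^i}$ in $\cC_n$ give, on the coverage event,
\[
(1+\kappa_ie^{-i/2})^{-2}\le N_F(y)/N_n(y)\le(1-\kappa_ie^{-i/2})^{-2}
\]
whenever $\kappa_i<e^{i/2}$ and $N_n(y)>(e^{i/2}+\kappa_i)^2$. Choose a point $z$ and a mesh $h$, possibly after inspecting the data. For $j=0,\dots,3$, let $H_j^-$ and $H_j^+$ be the resulting limits for $H_F(z-jh)$, each moved outwards by $A(z-3h)(1+3h)$. Put
\[
d_2=H_0^--2H_1^++H_2^-,\qquad d_1=H_1^+-2H_2^-+H_3^+ .
\]
If $d_2>0$, then for all integers $j\ge1$,
\[
H_F(z+jh)\ge H_0^-+j(H_0^--H_1^+)+d_2\sum_{i=1}^j(j+1-i)\Big(\frac{d_2}{d_1}\Big)^i-A(z-3h)\big(1+(j+3)h\big).
\]
This follows by summing second differences and using \eqref{reg} below, because $\nabla_h^2w$ is an integral of translates of $w''$ and hence log-convex. The formula is always valid. The optimality statements refer to \eqref{bound}.

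\subsection*{The role of the assumptions}
Convexity of $w$ alone, as in \cite{hk}, would not be enough. Take \eqref{WP} with fixed $\beta>0$ and (R), and replace $w$ by its tangent beyond the point where $N_F=\varepsilon$. The sample changes with probability at most $\varepsilon$. The quantile at $p=n^{-a}$, $a>1$, is multiplied by a factor tending to $(e^{a-1}/a)^{1/\tau}>1$.

The modulus cannot be learned by a valid bound. Theorem \ref{thm3} holds with the rate determined by $A$ even when $Y$ is strictly Pareto.

Finally, only upper bounds can extrapolate in $\cT(A)$. A cap at $Q_F(1-\varepsilon/n)$ keeps $F$ in the class and affects the sample with probability at most $\varepsilon$.

\section{Conclusion}\label{sec5}

Weibull tempering has a justification beyond goodness of fit: it gives the most prudent extrapolation among all temperings with non-decreasing local shape. Given a modulus for the slowly varying factor, this leads to one upper bound for the $VaR$ that is valid in finite samples. Under the conditions of Theorems \ref{thm2} and \ref{thm3}, its excess has the optimal order for untempered, Weibull tempered and truncated tails.

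Several points remain open. A factor $(\log k)^{3/2}$ separates the upper and lower bounds when $\tau=\alpha/2$ and $0<\beta t<1$. Optimality at other members of $\cT(A)$ is not proved. The constants have not been optimized, and we have not examined the bound numerically.

\section{Appendix: Proofs}

Except in Section \ref{pcor}, the positive constants $C,c$ and those implied by $O$ and $\asymp$ depend only on $\alpha,\tau,K,\varepsilon$. They may change from line to line. We write $N=N_F$ and $y_p=\log Q_F(1-p)$.

\subsection{Proof of Theorem \ref{thm1}}
Let $R(y)$ and $M(y)$ be minus the logarithms of the two sides at $x=e^y$, and put $f=R-M$ and $z=\log x_4<y_W$. By Rolle's theorem, $f'$ has three zeros, the largest being some $\zeta<z$. Likewise, $f''$ has two zeros $\xi_1<\xi_2<\zeta$.

Since $M''>0$, the function $w''=R''$ is not identically zero. As $\log M''$ is affine, $\log w''-\log M''$ is convex. It vanishes at $\xi_1$ and $\xi_2$, so it is non-negative on $[\xi_2,y_W)$. Hence $f''\ge0$ there. It follows that $f'\ge0$ on $[\zeta,y_W)$ and $f\ge0$ on $[z,y_W)$. From $y_W$ on, $f=\infty$. \qed

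\medskip
We use the theorem as follows. Let $R$ be the sum of an affine function and a function $w$ as in (W), with $R(z)<\infty$. Suppose that $\Delta_1=\nabla_h^2R(z-h)$ and $\Delta_2=\nabla_h^2R(z)$ satisfy $0<\Delta_1<\Delta_2$, and put
\begin{equation}\label{interp}
\theta=\frac1h\log\frac{\Delta_2}{\Delta_1},\qquad v(y)=\frac{\Delta_2\,e^{\theta(y-z)}}{(1-e^{-\theta h})^2}.
\end{equation}
Then $\nabla_h^2(R-v)$ vanishes at $z-h$ and at $z$. So there is an affine function $l$ such that $M=l+v$ agrees with $R$ at $z-3h,z-2h,z-h,z$. By Theorem \ref{thm1}, $R\ge M$ on $[z,\infty)$.

For $G\in\cT(A)$ with components $\alpha_G,\ell_G,w_G$, and a base point $z_0$, we apply this to
\[
R_G(y)=\alpha_Gy-\log\ell_G(e^{z_0})+w_G(y).
\]
The functions $H_G$ and $R_G$ are infinite together. Where they are finite, (L) gives
\begin{equation}\label{reg}
|H_G(y)-R_G(y)|\le A(z_0)(1+y-z_0),\qquad y\ge z_0 .
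\end{equation}

\subsection{Proof of Theorem \ref{thm2}(a)}
By the quantile transformation, $N_n(y)=\Gamma(N(y))$, where $\Gamma(s)$ counts how many of $n$ independent uniform variables lie below $s/n$. If $a\ge n$, then $Z_a(F)=0$. Otherwise,
\[
Z_a(F)\le\sqrt a\sup_{a\le s\le n}\big|\sqrt{\Gamma(s)/s}-1\big| .
\]
The process $\Gamma(s)/s$ is a reverse martingale. Doob's inequality and the Chernoff bound give the inequalities of Wellner \cite{wellner}: with $g(r)=r\log r-r+1$,
\[
\Prob\Big(\sup_{a\le s\le n}\frac{\Gamma(s)}s\ge r\Big)\le e^{-ag(r)}\quad(r>1),\qquad
\Prob\Big(\inf_{a\le s\le n}\frac{\Gamma(s)}s\le r\Big)\le e^{-ag(r)}\quad(0<r<1).
\]
Since $g(r)\ge(\sqrt r-1)^2$, we obtain $\Prob(Z_a(F)>x)\le2e^{-x^2}$. The numbers $k(F)$ and $m(F)$ are not random. Therefore
\[
\Prob(F\notin\cC_n)\le\frac{2\varepsilon}3+\sum_{i\ge0}\frac{\varepsilon}{3(i+1)(i+2)}=\varepsilon ,
\]
and (a) follows from \eqref{bound}. \qed

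\medskip
The rest of Theorem \ref{thm2} is deterministic. Assume $F\in\cC_n$ and let $G\in\cC_n$ be arbitrary. Suppose that $Z_a(F)\le x$, $Z_{a'}(G)\le x$ and $\omega=4x(a^{-1/2}+a'^{-1/2})\le1$, and put $\bar a=a\vee a'$. We have $|\log(1+r)|\le2|r|$ for $|r|\le1/2$, and raising the floor to $\bar a$ does not increase differences of logarithms. Comparing both $N$ and $N_G$ with $N_n$ thus gives
\begin{equation}\label{comp}
\Big|\log\frac{N_G\vee\bar a}{N\vee\bar a}\Big|\le\omega\ \text{ on }\R,\qquad\text{and so}\qquad |H_G-H_F|\le\omega\ \text{ where }N\ge3\bar a .
\end{equation}
Now $\kappa_ie^{-i/2}\to0$. Hence, for each $\omega\in(0,1]$, \eqref{comp} holds with some $\bar a=a_\omega\ge1$ that depends only on $\omega$ and $\varepsilon$.

\subsection{Proof of Theorem \ref{thm2}(b)}
Put $u(y)=(\beta e^y)^\tau$, $y_0=\log t$, $y_c=-\log\beta$ and $y_*=\log x_*$. Since $H_F(-\infty)=0$, condition (L) forces $A(-\infty)\ge\alpha$. For large $k$, the point $y_0$ is therefore finite, and $N(y_0)=k=A(y_0)^{-2}$. For any fixed $J$ we have $A(y_0-J)\le K^{J+1}k^{-1/2}$. So, once $k$ is large enough,
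\begin{equation}\label{slope}
H_F(y+1)-H_F(y)\ge\alpha/2\qquad\text{for }y\ge y_0-J.
\end{equation}
Below, $S_0>1$ is a large constant. The lower limit for $k$ is chosen last.

\medskip\noindent\emph{Step 1: $F$ and $G$ are tested at comparable levels.}
Apply \eqref{comp} with $\omega=\min(1/20,\alpha/4)$ and $\bar a=a_\omega$. By \eqref{slope},
\[
N_G(y_0-1)\ge ke^{\alpha/4}>A(y_0-1)^{-2},\qquad
N_G(y_0+1)\le e^\omega(ke^{-\alpha/2}\vee a_\omega)\le A(y_0+1)^{-2}.
\]
Hence $|y_0(G)-y_0|\le1$ and $k(G)\asymp k$.

Now suppose that $y_*=y_c>y_0$ and $S\ge S_0$, so that $N(y_c)=S^2$. Let $c_\tau=(1-e^{-\tau})^2$, and fix $J\ge1$ with $c_\tau e^{-\tau J}\le1/2$ and $c_\tau e^{\tau J}\ge2$. By \eqref{reg}, $N\asymp S^2$ on $[y_c-J,y_c+J]$. For large $S_0$, it follows that $|H_G-H_F|\le1/20$ on $(-\infty,y_c+J]$. Therefore
\[
|\nabla_1^2H_G(y)-c_\tau u(y)|\le\tfrac15+2A(y_0-3)\le\tfrac14,\qquad y_0-1\le y\le y_c+J .
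\]
Thus $\nabla_1^2H_G<1$ on $[y_0-1,y_c-J]$, and $\nabla_1^2H_G(y_c+J)>1$. As $y_c+J\ge y_0(G)$, we get $|y_1(G)-y_c|\le J$ and $m(G)\asymp S^2$. The same argument applies to $G=F$.

\medskip\noindent\emph{Step 2: a window on which $F$ and $G$ are close.}
Let $\bar z$ be either $y_0$ or, if $S\ge S_0$, the point $y_*$. Put $\nu=N(\bar z)^{-1/2}$. By Step 1, both $F$ and $G$ satisfy $Z_a\le\kappa$ for some $a\asymp N(\bar z)$. By \eqref{comp} and \eqref{slope}, there is a constant $J'$, not depending on $S_0$, such that $|H_G-H_F|\le C\nu$ on $(-\infty,z]$, where $z=\bar z-J'$.

Define $R_F$ and $R_G$ with base point $z-3$. Since $A(z-3)\le Ck^{-1/2}\le C\nu$, \eqref{reg} gives
\begin{equation}\label{window}
|R_G-R_F|\le C\nu\qquad\text{on }[z-3,z].
\end{equation}
For $y\ge z$, replacing $H_F$ and $H_G$ by $R_F$ and $R_G$ costs at most $C\nu(1+y-z)$. Note that $R_F-u$ is affine.

\medskip\noindent\emph{Step 3: extrapolation.}
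First take $\bar z=y_0$. On $[z,\infty)$, the convex function $R_G$ lies above its secant through $z-1$ and $z$. By \eqref{window}, this secant is within $C\nu(1+y-z)$ of the secant of $R_F$. The latter is at least $R_F-u$ on $[z,\infty)$, because the secant of $u$ is non-negative there. Hence
\begin{equation}\label{I}
H_G(y)\ge H_F(y)-u(y)-Ck^{-1/2}(1+y-y_0),\qquad y\ge y_0 .
\end{equation}

Next let $S\ge S_0$ and take $\bar z=y_*$, so that $u(z)\asymp S\nu$. By \eqref{window}, the second differences of $R_G$ with $h=1$ are
\[
\Delta_2=c_\tau u(z)\big(1+O(1/S)\big),\qquad\Delta_1=c_\tau e^{-\tau}u(z)\big(1+O(1/S)\big).
\]
For large $S_0$, \eqref{interp} applies, with $\theta=\tau+O(1/S)$ and $v(z)=u(z)(1+O(1/S))$. For $y\ge z$ this yields
\[
v(y)\ge u(y)e^{-C(1+y-z)/S}\ge u(y)-Cu(y)(1+y-z)/S .
\]
Moreover, $|v-u|\le C\nu$ at $z-1$ and $z$. By \eqref{window}, the affine functions $l$ and $R_F-u$ then differ by at most $C\nu(1+y-z)$. Finally, $\nu\le u(y)/S$ for $y\ge y_*$. So $R_G\ge l+v$ gives
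\begin{equation}\label{II}
H_G(y)\ge H_F(y)-Cu(y)\,\frac{1+y-y_*}S,\qquad y\ge y_* .
\end{equation}

\medskip\noindent\emph{Step 4: quantiles.}
Put
\[
d(y)=k^{-1/2}(1+y-y_0)+u(y)\min\{1,(1+|y-y_*|)/S\},
\]
so that $\cE_p=d(y_p)/(1+u(y_p))$. Since $N(y_p)=np\le1$, we have $y_p>y_0$, and also $y_p>y_*$ if $S\ge S_0$. If $S<S_0$, the minimum in $d$ is at least $1/S_0$. In both cases, \eqref{I} and \eqref{II} give $H_G\ge H_F-Cd$ on $[y_p,\infty)$.

For $0\le r\le1$ we have $d(y_p+r)\le Cd(y_p)$ and
\[
H_F(y_p+r)\ge\log(1/p)+(\alpha+\tau u(y_p))r-A(y_p),\qquad A(y_p)\le d(y_p).
\]
Hence $H_G(y_p+r)\ge\log(1/p)$ for $r=C\cE_p$, provided that this $r$ is at most $1$. This means $\log Q_G(1-p)\le y_p+C\cE_p$. Taking the supremum over $G\in\cC_n$ proves (b). \qed

\subsection{Proof of Theorem \ref{thm2}(c)}
Let $y_T=\log T$. For $0<s\le1$, (L) gives
\begin{equation}\label{NT}
N(y_T-s)=m_T(e^{\alpha s}-1)\frac{\ell(Te^{-s})}{\ell(T)}=\alpha m_Ts\,\exp\big(O(s+A(y_T))\big).
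\end{equation}
Take $\omega=10^{-3}$, $h=6a_\omega/(\alpha m_T)$ and $z=y_T-h$. Define $R_G$ with base point $y_T-4h$. If $m_T$ and $1/A(y_T)$ are large enough, then $h\le1/4$, and \eqref{NT}, \eqref{comp} and \eqref{reg} give
\[
\Big|R_G(y_T-ih)-\log\frac n{6a_\omega i}\Big|\le3\omega,\qquad i=1,2,3,4 .
\]
So $\Delta_2$ and $\Delta_1$ are within $0.012$ of $\log(4/3)$ and $\log(9/8)$, respectively. In particular, $\Delta_1>0$, $\Delta_2\ge1/4$ and $\Delta_2/\Delta_1\ge2$. Also $R_G(z)>R_G(z-h)$.

The interpolant $M$ from \eqref{interp} therefore satisfies $\nabla_h^2M(z+jh)\ge2^j/4$ for integers $j\ge1$, and hence $M(z+jh)\ge M(z)+2^j/4$. By \eqref{reg},
\[
H_G(z+jh)\ge\log n-C+2^j/4-j .
\]
The right-hand side exceeds $\log(1/p)$ for some $j\le C(1+\log\log(e/(np)))$. Since $N(z)>1\ge np$, we have $z\le y_p$. Thus $\log Q_G(1-p)\le y_p+jh\le y_p+C\cE_p^T$. \qed

\subsection{Proof of Theorem \ref{thm3}}
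Suppose that $H_F=H_G$ up to a point $y'$. Beyond $y'$, let both functions be locally absolutely continuous with positive derivatives, and let them tend to infinity at a common endpoint. Using $r-\log(1+r)\le r^2/(1+r)$, the Kullback--Leibler divergence between the laws of the two samples satisfies
\begin{equation}\label{KL}
\mathrm{KL}=\int_{y>y'}\Big(H_G'-H_F'-H_F'\log\frac{H_G'}{H_F'}\Big)N\,dy\le\int_{y>y'}\frac{(H_G'-H_F')^2}{H_G'}\,N\,dy .
\end{equation}
By Pinsker's inequality, the total variation distance is at most $\varepsilon$ if $\mathrm{KL}\le2\varepsilon^2$. Below, $\gamma>0$ is a sufficiently small constant.

\medskip\noindent\emph{Case (i).}
We keep the notation of the proof of Theorem \ref{thm2}(b). On $[y_0,\infty)$ we have $|\eta|\le k^{-1/2}\le\alpha/2$, so $H_F'=\alpha+\eta+\tau u\asymp1+u$. We construct one alternative for each of the two terms of $d(y_p)$.

\smallskip\noindent\emph{First alternative.} Let $H_G=H_F-\gamma k^{-1/2}\chi$, where
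\[
\chi(y)=(y-y_0)_++\min\big\{\alpha/2,\ (H_F(y)-H_F(y_0))_+\big\}.
\]
This is model \eqref{WP} with the same $\beta$ and $\tau$, with index $\alpha-\gamma k^{-1/2}$, and with
\[
\log\ell_G(e^y)=\log\ell(e^y)+\gamma k^{-1/2}(\chi(y)-y).
\]
The function $\chi(y)-y$ is constant for $y\ge y_0+1$, and its increments over intervals of length at most one are bounded by $1+\alpha/2$. As $A\ge k^{-1/2}/K$ on $(-\infty,y_0+1]$, (L) holds for small $\gamma$.

Beyond $y_0$ we have $|H_G'-H_F'|\le C\gamma k^{-1/2}H_F'$. By \eqref{KL}, $\mathrm{KL}\le C\gamma^2k^{-1}N(y_0)=C\gamma^2$. Since $H_F(y_p)-H_F(y_0)\ge\log k$,
\begin{equation}\label{gain1}
H_F(y)-H_G(y)\ge c\gamma k^{-1/2}(1+y_p-y_0),\qquad y\ge y_p .
\end{equation}

\smallskip\noindent\emph{Second alternative, for $\beta>0$.} Put $\phi(y)=(1+y-y_*)/S$ if $S\ge1$, and $\phi=1$ if $S<1$. Let
\[
v=ue^{-\gamma\lambda\phi},\qquad\delta=v-u,\qquad H_G(y)=H_F(y)+\delta(y\vee y_0)-\delta(y_0).
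\]
The function $v$ is a Weibull cumulative hazard with shape at least $\tau/2$. So $G$ has the form \eqref{WP} with the same $\alpha$, and $\log\ell_G(e^y)=\log\ell(e^y)+\delta(y\wedge y_0)$. Moreover, $H_G'\ge\alpha/2$ beyond $y_0$. We claim that
\begin{equation}\label{claim}
\sup_{y\le y_0}\big(|\delta|+|\delta'|\big)\le C\gamma k^{-1/2},\qquad\int_{y_0}^\infty\delta'^2N\,dy\le C\gamma^2 .
\end{equation}
The first bound gives (L) for small $\gamma$, and the second gives $\mathrm{KL}\le C\gamma^2$.

To prove \eqref{claim}, put $\psi(y)=1+|y-y_*|$ and $I(y)=u(y)^2N(y\vee y_0)$, so that $I(y_*)=S^2$. We have
\begin{equation}\label{dbound}
|\delta|+|\delta'|\le\begin{cases}C\gamma\lambda\,u\,\psi\,e^{\gamma\lambda\psi}/S&\text{if }S\ge1,\\ C\gamma\lambda\,u&\text{if }S<1.\end{cases}
\end{equation}
Also, $(\log I)'$ equals $2\tau$ below $y_0$, and $2\tau-\alpha-\eta-\tau u$ above $y_0$. We distinguish three ranges.
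\begin{itemize}
\item If $\tau<\alpha/2$, then $y_*=y_0$, and $(\log I)'\le-c$ above $y_0$ for large $k$.
\item If $\tau\ge\alpha/2$, then $u(y_*)\ge1$. Hence $I(y_*+r)\le S^2\exp(2\tau r+1-e^{\tau r})$ for $r\ge0$.
\item If $\tau>\alpha/2$ and $y_0<y_c=y_*$, then $(\log I)'\ge c-\tau u$ on $[y_0,y_c]$ for large $k$. The integral of $\tau u$ over this interval is at most $1$.
\end{itemize}
Except when $\tau=\alpha/2$ and $y_0<y_c$, it follows that $I\le CS^2e^{-c\psi}$ on $\R$. With \eqref{dbound}, this proves \eqref{claim} for small $\gamma$.

In the exceptional case $\lambda=(\log k)^{-3/2}$, and we put $L=y_c-y_0$. The range $y\ge y_c$ is handled as before. On $[y_0,y_c]$, the function $\log I$ varies by at most $1+Lk^{-1/2}$, and $I(y_0)=ke^{-\alpha L}$.

If $L\le(4/\alpha)\log k$, then $I\le CS^2$ and $\psi\le C\log k$ on $[y_0,y_c]$. By \eqref{dbound}, the integral of $\delta'^2N$ over this interval is at most $C\gamma^2\lambda^2(\log k)^3=C\gamma^2$. The supremum in \eqref{claim} is at most $C\gamma\lambda k^{-1/2}\log k$, because $I$ decays exponentially to the left of $y_0$.

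If $L>(4/\alpha)\log k$, then $I\le eke^{-\alpha L/2}\le e^{1-\alpha L/4}<1$ on $[y_0,y_c]$ for large $k$. Thus $S<1$, and the second line of \eqref{dbound} gives \eqref{claim}. The claim is proved.

If $S\ge1$, then $N(y_*)\ge1\ge np$, so $y_p\ge y_*$. Hence $\phi$ is positive and non-decreasing on $[y_p,\infty)$ in all cases. Using $1-e^{-\gamma\lambda\phi}\ge\frac12\gamma\lambda\min(1,\phi)$ and \eqref{claim}, we get
\begin{equation}\label{gain2}
H_F(y)-H_G(y)\ge\tfrac12\gamma\lambda\,u(y_p)\min\{1,\psi(y_p)/S\}-C\gamma k^{-1/2},\qquad y\ge y_p .
\end{equation}

\smallskip\noindent\emph{Conclusion.} Fix $\gamma$ so that $\mathrm{KL}\le2\varepsilon^2$ for both alternatives. A suitable convex combination of the right-hand sides of \eqref{gain1} and \eqref{gain2} is at least $c\lambda d(y_p)$. So one of the alternatives satisfies $H_F-H_G\ge c\lambda d(y_p)$ on $[y_p,\infty)$. For $\beta=0$, the first one does. For $0\le r\le1$ this gives
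\[
H_G(y_p+r)\le\log(1/p)+C(1+u(y_p))r-c\lambda d(y_p).
\]
The right-hand side is below $\log(1/p)$ when $r$ is a small constant multiple of $\min(1,\lambda\cE_p)$. This proves case (i).

\medskip\noindent\emph{Case (ii).}
Here $w(y)=-\log(1-e^{-\alpha(y_T-y)})$. For $0<s\le\min(1,1/\alpha)$, direct calculation shows that, at the point $y_T-s$,
\[
w'\le1/s,\qquad w''\le1/s^2,\qquad(\log w'')'=\alpha\coth(\alpha s/2)\le3/s .
\]
Let $w_s$ agree with $w$ up to $y_T-s$. Continue it as a twice differentiable function on $\R$ for which $\log w_s''$ follows the tangent of $\log w''$ at that point. Then $w_s$ satisfies (W), and $0\le w_s'\le w'$ below $y_T$. Integrating twice gives
\begin{equation}\label{ws}
w_s(y_T-s+rs)-w(y_T-s)\le e^{3r},\qquad r\ge0 .
\end{equation}
We keep $\alpha$ and $\ell$ unchanged, and we may assume $|\eta|\le\alpha/2$ on $[y_T-1,\infty)$. The alternatives below then belong to $\cT(A)$.

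First take $s=\gamma/m_T$ and $w_G=w_s$. The laws $F$ and $G$ agree up to $Te^{-s}$. So the total variation distance of the samples is at most $N(y_T-s)$, which is of order $\gamma$ by \eqref{NT}. Fix $\gamma$ so that this is at most $\varepsilon$. By \eqref{ws},
\[
H_G(y_T-s+rs)\le\log n+C+2e^{3r}.
\]
Take $r=\frac14\log\log(1/(np))$. There is a constant $c_1>0$ such that, for $np\le c_1$, we have $r\ge2$ and the right-hand side is below $\log(1/p)$. In that range,
\[
\log Q_G(1-p)\ge y_T+rs/2\ge y_p+c\,\cE_p^T .
\]

It remains to treat $c_1<np\le1$, where $\cE_p^T\asymp1/m_T$. Take $s=B/m_T$ with a large constant $B$, and $w_G=(1-\gamma')w+\gamma'w_s$ with a small constant $\gamma'$. The two laws agree up to $Te^{-s}$, and $(1-\gamma')H_F'\le H_G'\le H_F'$ on $[y_T-s,y_T)$. By \eqref{KL} and \eqref{NT}, $\mathrm{KL}\le C\gamma'^2B$.

By \eqref{NT}, $y_T-y_p\asymp1/m_T$ and $w(y_p)-w(y_T-s)\ge\log B-C$. In view of \eqref{ws}, we can fix $B$ so that $w-w_s\ge1$ on $[y_p,y_T)$. Then fix $\gamma'$ so that $\mathrm{KL}\le2\varepsilon^2$. Since $H_F'\le Cm_T$ on $[y_p,(y_p+y_T)/2]$,
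\[
H_G(y_p+r)\le\log(1/p)+Cm_Tr-\gamma'<\log(1/p)
\]
when $r$ is a small constant multiple of $1/m_T$. This proves case (ii). \qed

\subsection{Proof of \eqref{Stable} and Corollary \ref{cor}}\label{pcor}
Under (R) with $A(y)=De^{\rho y}$, the function $\ell$ has a positive finite limit. So $y_0$ solves
\[
(\alpha+2|\rho|)y_0+u(y_0)=\log n+O(1),\qquad\text{and}\qquad\sqrt k\asymp t^{|\rho|}.
\]
For $b\ge b_0$ or $\beta=0$, this gives $t\asymp n^{b_0}$. For $b<b_0$, it gives $u(y_0)\asymp\log n$ and $t\asymp n^b(\log n)^{1/\tau}$. Inserting these into the definition of $S$ yields \eqref{Stable}. Part (c) follows at once from \eqref{rate}.

For $\beta>0$, the first term of \eqref{rate} is $O(k^{-1/2}(1+(y_c-y_0)_+))$, which tends to zero. So only the second term matters.

If $b\ge b^*$, then $S=O(1)$. The second term tends to zero if and only if $\beta q\to0$, that is, if and only if $p_n/\beta^\alpha\to\infty$. This is (b).

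If $b<b^*$, then $y_p\ge y_*$, $u(y_p)\le\log(1/p_n)$ and $(y_c-y_0)_+=o(S)$. Hence
\[
y_p-y_*\le\tau^{-1}\log\log(1/p_n)+o(S),
\]
which gives sufficiency in (a). Conversely, suppose that $\log\log(1/p_n)\ge cS$ along a subsequence. There $u(y_p)\sim\log(1/p_n)$, while $u(y_*)=O(\log n)$ and $S/\log\log n\to\infty$. So $y_p-y_*=\tau^{-1}\log(u(y_p)/u(y_*))$ is at least of order $S$, and $\cE_{p_n}$ does not tend to zero.

In the last statement, $k=a^{-2}$ for large $n$. This meets the conditions of Theorems \ref{thm2} and \ref{thm3} if $a$ is small enough. As $H_F\sim u$ at infinity, we have $u(y_0)\sim\log n$ and $u(y_p)\sim\log(1/p_n)$. Thus $y_*=y_0$, $\lambda=1$ and $S\asymp\log n$, and
\[
\cE_{p_n}\asymp\min\Big\{1,\ \frac{1+\log(\log(1/p_n)/\log n)}{\log n}\Big\}.
\]
This tends to zero if and only if $\log\log(1/p_n)=o(\log n)$. \qed

\end{document}
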